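# How far can sample selection threaten internal validity? A quantitative d-separation theorem, lessons, and examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria tell an investigator whether selective sampling can bias the effect estimated for the units in a sample. They do not say by how much. We answer that question, up to constant factors, for every causal graph. Each arrow carries a bound on its risk ratio, and functional forms, interactions and numbers of levels are otherwise unrestricted. We prove that the spurious odds ratio between treatment and potential outcome is at most the reciprocal of the probability that the graphical criterion holds in an explicit random subgraph. We then prove matching lower bounds. Up to factors depending only on the graph, the worst-case odds ratio minus one equals the value of the cheapest cut times the weight of the strongest open path. For strong arrows this gives a max-flow min-cut theorem for bias and a complete list of Cornfield-type inequalities. For weak arrows it gives a nonparametric path rule, in which a collider counts only the weaker of its two arrows. The results cover confounding, colliders and their descendants, and selection on mediators or the outcome.

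## 1 Introduction

Restricting attention to the sample in hand does not protect a study from sample selection (Berk, 1983). Rohde and Hazlett (2022) make this precise. They draw the associations created by selection as "bridges" on the causal graph, and their internal selection adjustment criterion (ISAC) certifies that covariate adjustment recovers the effect among the selected units.

They also advise drawing every arrow that cannot be ruled out. An investigator who follows this advice will often find that the criterion fails, and the verdict is the same whether it fails through one powerful arrow or a long chain of feeble ones. Rohde and Hazlett leave sensitivity analysis to future work. The question is this: *given only a limit on the strength of each arrow, how large can the bias be?*

We give two results, both valid on every directed acyclic graph (DAG).

The first turns the criterion itself into a bound. Delete arrows at random, with weaker arrows more likely to go. The spurious odds ratio is then at most

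$$\frac{1}{\Pr(\text{the criterion holds in what remains})}.$$

No constant depending on the size of the graph, the number of levels of any variable, or the selection rate enters. When every strength is either null or unrestricted, the statement reduces to the soundness of d-separation and of adjustment.

The second result is the converse. If $\Gamma^*$ is the worst-case odds ratio, then

$$\Gamma^*-1\;\asymp\;(\text{cheapest cut})\times(\text{strongest open path}).$$

The implied constants depend on the graph but not on the strengths, and the bound above has the same order. This is a quantitative form of the completeness of d-separation.

## 2 Working example: Records of police stops

We borrow the example that Rohde and Hazlett adapt from Knox et al. (2020). Let $D$ be a civilian's perceived race, $S$ a stop, $Y$ the use of force, and $U$ the unrecorded features of the encounter. The arrows are $D\to S\leftarrow U\to Y$, $D\to Y$ and $S\to Y$. Only stops are recorded. The bridge between $D$ and $U$ opens a non-causal path, so ISAC fails even for the direct effect among those stopped.

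Suppose the investigator will grant that each of $D\to S$, $U\to S$ and $U\to Y$ changes probabilities at most twofold. In our random subgraph the bridge survives with probability $3/4$, and so does $U\to Y$. The criterion therefore holds with probability $7/16$, and the spurious odds ratio is at most $16/7$, however complicated $U$ may be.

A graph this small can be solved exactly, and its worst case is $25/16$. The value of the method is that the same calculation applies when there are many unmeasured variables and their paths overlap.

## 3 Background

**Notation and key quantities.** Let $G$ be a DAG with $n$ nodes, including any unmeasured common causes. In a *model* on $G$, each variable is a function of its parents and its own noise, and the noises are independent. Variables take finitely many values. The *mechanism* $p_v$ is the conditional law of $v$ given its parents.

The distinguished nodes are the treatment $D$, the outcome $Y$, the selection indicator $S$, and a set $Z$ of covariates. Put $C=Z\cup\{S\}$. Let $M$ contain the nodes other than $D$ on directed paths from $D$ to $Y$, including $Y$ when such a path exists.

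We assume that $Z\cap M=\emptyset$ and that $S$ has no children. If $S$ has children, as in the working example, we first substitute $S=1$ in their equations. Nothing changes for the selected units, and the potential outcome $Y_d$ becomes $Y_{d,S=1}$, which defines the internal controlled direct effect.

**Measuring bias.** Fix a treatment level $d$ and a stratum $z$, and write

$$w(a,y)=P(D=a,\;Y_d=y,\;Z=z,\;S=1).$$

Let $\Gamma\in[1,\infty]$ be the least number such that

$$w(a,y)\,w(b,y')\le\Gamma\,w(a,y')\,w(b,y)\qquad\text{for all }a,b,y,y'.$$

Ignorability in this stratum of the sample is the statement $\Gamma=1$. In general, $\Gamma$ is a sensitivity parameter of the kind used by Rosenbaum (2002). By summing, the inequality extends from single outcome values to sets of values.

**Definition 1 (Strength).** The arrow $e=(u\to v)$ has strength at most $R_e\in[1,\infty]$ if

$$p_v(y\mid x)\le R_e\,p_v(y\mid x')$$

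for every value $y$ and all parent configurations $x,x'$ differing only at $u$. For $v=S$ we require this only for $y=1$. The value $R_e=\infty$ imposes no restriction.

Strengths describe mechanisms in the population. The investigator need not guess at associations induced in the sample. We write $\Gamma^*$ for the supremum of $\Gamma$ over all $d$, all $z$, and all models obeying the strengths, on any finite state spaces.

## 4 Proposal

### 4.1 Showing strength: thinned graphs

We use a reduced form of the twin network of Balke and Pearl (1994).

**Definition 2 (Twin graph, $N$).** Begin with $G$.

1. Add a twin $m'$ of each $m\in M$, representing $m_d$. For $u\notin M$, let $u'$ mean $u$.
2. For each arrow $u\to m$ with $m\in M$ and $u\ne D$, add a copy $u'\to m'$ of the same strength.
3. Delete the arrows out of $Z$.

The node $Y'$ represents $Y_d$. All subgraphs of $N$ keep every node. For a subgraph $H$, let $\mathrm{An}(H)$ consist of $C\cup\{D,Y'\}$ and its ancestors in $H$.

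**Definition 3 (Safe subgraph).** A subgraph $H$ of $N$ is *safe* if

- (a) $\mathrm{An}(H)$ contains no pair of twins $m,m'$, and
- (b) no path of $H$ inside $\mathrm{An}(H)$ joins $D$ to $Y'$, ignoring directions.

Condition (b) is d-separation given $C$. For $H=N$, condition (a) says that nothing conditioned on descends from a node of $M$. Safety of $N$ is thus the twin-network form of the requirements for adjustment in Shpitser et al. (2010) and Rohde and Hazlett (2022). Deleting arrows preserves safety, and the subgraph with no arrows is safe.

**Definition 4 (Thinned graph, $\mathbf H$).**

1. At each node of $N$, put the incoming arrows in any order.
2. Let each arrow $e$ *fire*, independently, with probability $1-R_e^{-2}$.
3. At each node, keep the last arrow that fired and all arrows before it. Keep none if none fired.

Let $\bar\Gamma$ be the minimum of $1/\Pr(\mathbf H\text{ is safe})$ over the orderings.

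Step 3 accounts for interactions. A parent that acts at all may act jointly with the parents listed before it.

### 4.2 The bound

**Bias Bound Results.** For every graph, every assignment of strengths, and every model obeying them:

- (odds ratio) $\Gamma\le1/\Pr(\mathbf H\text{ is safe})$ for every ordering. Hence $\Gamma^*\le\bar\Gamma$.
- (average effect) Suppose $D$ is binary, $Y\in[0,1]$, and both arms occur in every stratum of the sample. Then the $Z$-adjusted difference in means differs from $\mathbb E[Y_1-Y_0\mid S=1]$ by at most $(\sqrt{\bar\Gamma}-1)/(\sqrt{\bar\Gamma}+1)$.

These are proved in Theorem A.1. When $M=\emptyset$ we have $Y_d=Y$. Of any two nodes in a DAG, one is not a descendant of the other, so the first result also bounds the conditional odds ratio between any two variables of any Bayesian network.

### 4.3 The worst case

**Definition 5 (Cheapest cut and strongest path).** A *cut* is a set $F$ of arrows for which $N-F$ is safe. Put $t_e=(R_e-1)/(R_e+1)$, with $t_e=1$ if $R_e=\infty$. The *weight* of a subgraph is

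$$\lambda(H)=\prod_v\;\min\{t_e: e\in H\text{ points into }v\},$$

where an empty minimum is 1. Define

$$\kappa=\min_{F\text{ a cut}}\;\prod_{e\in F}R_e^2,\qquad\qquad \lambda=\max_{H\text{ unsafe}}\lambda(H).$$

An *open path with tails* is a path from $D$ to $Y'$ together with a directed path, or *tail*, from each of its colliders to $C$. Tails may have length zero. They are pairwise disjoint and meet the main path only where they start.

Let $k_v$ be the number of parents of $v$ in $N$, and let $L=\prod_v(1+4k_v)$.

**Sharpness Results.** For every graph and every assignment of strengths:

- (order) $\;24^{-2n}\,\kappa\lambda\;\le\;\Gamma^*-1\;\le\;\bar\Gamma-1\;\le\;L\,\kappa\lambda$.
- (cuts) $\;24^{-2n}\kappa\le\Gamma^*\le\bar\Gamma\le\kappa$. If $F$ is an inclusion-minimal cut and every arrow of $G$ with no copy in $F$ is unrestricted, then $\Gamma^*=\bar\Gamma=\prod_{e\in F}R_e^2$ exactly.
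- (paths) $\;\Gamma^*\ge\big(\tfrac{1+\lambda}{1-\lambda}\big)^2$, by a model with binary variables. Equality holds if $N$ satisfies (a) and the arrows inside $\mathrm{An}(N)$ form a single open path with tails.

These are proved in Theorem A.2. To see what they say, take strengths in $(1,\infty)$ and raise them all to a power $s$.

As $s\to\infty$, the quantity $s^{-1}\log\Gamma^*$ converges to the logarithm of the original $\kappa$. Each cut supplies an inequality $\Gamma\le\prod_{e\in F}R_e^2$ in the style of Cornfield et al. (1959), and the list is complete. Indeed, if $\Gamma\le c\prod_eR_e^{y_e}$ holds for all strengths, the limit gives $\kappa\le\prod_eR_e^{y_e}$, so the cut inequalities already imply it.

As $s\to0$, the quantity $\Gamma^*-1$ has exact order $s^h$. Here $h$ is the least number of nodes that receive an arrow in an unsafe subgraph.

### 4.4 Computation, and the strength of a bridge

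For a given ordering, $\Pr(\mathbf H\text{ is safe})$ can be simulated, each draw taking linear time. Lemma A.7 justifies the following rules for $\lambda$ and $\kappa$.

**Paths.** Give each arrow weight $t_e$, and multiply weights along walks. Let $\ell_v$ be the largest weight of a directed path from $v$ to $C$. It is 1 for $v\in C$, and 0 if there is no such path. Between any two parents $u,w$ of a node $c$, draw a bridge of weight

$$\min(t_{uc},t_{wc})\,\ell_c .$$

Then $\lambda$ is the larger of two numbers, both found by shortest-path algorithms:

1. the largest weight of a walk from $D$ to $Y'$ along arrows and bridges, with no two consecutive arrows meeting head to head;
2. the largest value, over $m\in M$, of $\ell_m$ times the weight of a directed path from $m'$ to $Y'$.

**Cuts.** Suppose $N$ satisfies (a). Form a network with nodes $v^\uparrow$ and $v^\downarrow$ for each node $v$ of $N$.

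1. Each arrow $u\to v$ gives arcs $v^\uparrow\to u^\uparrow$ and $u^\downarrow\to v^\downarrow$ of capacity $2\log R_{uv}$.
2. Add arcs of infinite capacity $v^\uparrow\to v^\downarrow$ for every $v$, and $c^\downarrow\to c^\uparrow$ for every $c\in C$.

Then $\log\kappa$ is the maximum flow from $D^\uparrow$ to $Y'^{\downarrow}$. The worst-case log odds ratio is therefore a maximum flow, up to an additive constant that does not depend on the strengths.

### 4.5 Other identification strategies

Thinning is not tied to adjustment. Consider any identification formula built from sums, products and ratios of probabilities, such as the front-door formula or a formula for generalizing to the population. After clearing denominators, it asserts that two polynomials in the mechanisms, both with nonnegative coefficients, are equal.

Theorem A.3 shows that such a formula errs by at most a factor $1/\Pr(\text{the formula is valid in the thinned graph})$. The cost of this generality is a larger firing probability, which depends on the degree of the polynomials and so may depend on the numbers of levels.

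## 5 Discussion

### 5.1 Connections to existing work

Bounds on bias have mostly been derived one structure at a time. Cornfield et al. (1959) and Ding and VanderWeele (2016) treat a confounder. Smith and VanderWeele (2019) treat selection, using parameters that include associations induced within the sample. Flanders and Ye (2019) bound M-bias and some related structures. Greenland (2003), Ding and Miratrix (2015) and Nguyen et al. (2019) compute collider bias in small binary or linear models. For one confounder, our bound is the Ding–VanderWeele expression $ab/(a+b-1)$ evaluated at the squared strengths, although their parameters are defined differently.

Percolation bounds on the forward flow of information in a DAG go back to Evans and Schulman (1999) and Polyanskiy and Wu (2017). They do not treat conditioning on common effects.

For undirected models there are disagreement percolation (van den Berg and Maes, 1994), bounds by self-avoiding walks (Ihler, 2007), and the sharp Ising inequality of Ding et al. (2023). Such methods reach a selected sample through its undirected graph. That graph does not record that a bridge fades when its collider is only weakly tied to selection.

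Several ingredients of our proofs have precedents. Decomposing a mechanism according to how many inputs it consults is the device of Kalikow (1990). Comparing two replicas through random clusters is used by van den Berg and Gandolfi (2013) and Gandolfi (2018). Reduction to a path with tails is standard in completeness proofs for d-separation (Meek, 1995). The flow network is the Bayes-ball graph of Shachter (1998) with capacities added. To our knowledge, the resulting bound and its matching converses are new.

### 5.2 Library of examples

In Table 1 every graph also contains $D\to Y$, and $Z$ is empty. Every strength is 2, so arrows fire with probability $p=3/4$. The lower bound is the path bound, and stars mark the cases in which we prove it exact. In the last row, $U\to X$ and $X\to Y$ are listed last at their nodes.

**Table 1: Bounds on the worst-case odds ratio**

| Structure | Pr(unsafe) | Lower | Upper |
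|---|---|---|---|
| $Y\to S$ | $p$ | 4\* | 4 |
| $D\to X\to Y,\ X\to S$ | $p^2$ | 1.56 | 2.29 |
| $D\to S\leftarrow U\to Y$ | $p^2$ | 1.56\* | 2.29 |
| $D\leftarrow U\to S\leftarrow W\to Y$ | $p^3$ | 1.16\* | 1.73 |
| $D\leftarrow U\to X\leftarrow W\to Y,\ X\to S$ | $p^4$ | 1.05\* | 1.46 |
| The previous row with $X\to Y$ | $p^3+p^4(1-p)$ | 1.16 | 2.00 |

### 5.3 Lessons

- **One weak cut is enough.** It bounds the bias whatever the strengths of the other arrows.
- **A collider counts once.** Linear models suggest multiplying the effects of both its parents. When interactions cannot be excluded, only the weaker arrow counts.
- **Distance from selection helps.** A bridge is discounted by every arrow between its collider and the conditioning set.
- **Internal validity can be the harder goal.** Rohde and Hazlett show that their criterion for generalization implies their criterion for internal validity. This ordering does not extend beyond those criteria.

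For the last point, take binary $D\to Y\to S$ with $P(D=1)=\pi$. Let $Y$ be $D$ plus a fair coin modulo 2, and let $Y=1$ multiply the chance of selection by $R$. The sample odds ratio is 1, which proves that the population effect is zero. The effect in the sample is $(2\pi-1)(R-1)/(R+1)$. If $Y$ were the coin alone, the data would be the same and the effect in the sample would be zero.

Our results have limits. The constants in the sharpness results are crude, and the exact value of $\Gamma^*$ on a general graph remains open. The constructions for cuts use multi-valued variables, so restricting $D$ and $Y$ to be binary may lower the worst case when arrows are strong. Finally, the bounds use only the graph and the strengths. The observed distribution may allow tighter ones.

## A Technical Appendix

One further definition is followed by the lemmas, and then by the theorems assembled from them. Throughout, $1/\infty=0$.

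### A.1 Definitions

**Definition A.1 (Split).** A *split* is a pair $(A,B)$ of disjoint sets of nodes of $N$ such that $D\in A$, $Y'\in B$, $C\subseteq A\cup B$, and $A\cup B$ contains no pair of twins. Let $F(A,B)$ be the set of arrows that enter $A$ from outside $A$ or enter $B$ from outside $B$.

### A.2 Lemmas

**Lemma A.1.** *For every split, $F(A,B)$ is a cut. Every cut contains a cut of this form.*

*Proof.* In $H=N-F(A,B)$, each of $A$ and $B$ contains the parents of its members. Thus $\mathrm{An}(H)\subseteq A\cup B$ and no arrow joins $A$ to $B$, so $H$ is safe.

Conversely, let $H=N-F$ be safe. Take $A$ to be the connected component of $D$ inside $\mathrm{An}(H)$, and take $B=\mathrm{An}(H)\setminus A$. This is a split, and no arrow of $F(A,B)$ lies in $H$. □

#### A.2.1 Upper bounds

**Lemma A.2.** *For every model obeying the strengths, every ordering, and all $a,b,y,y'$,*

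$$\Pr(\mathbf H\text{ is safe})\;w(a,y)\,w(b,y')\;\le\;w(a,y')\,w(b,y).$$

*Proof.* **[1. The law on the twin graph.]** A *configuration* $x$ gives a value to each node of $N$, with $x_Z=z$ and $x_S=1$. Let $\mu(x)$ be its probability. Since the noises are independent,

$$\mu(x)=\prod_{v\in G\setminus M}p_v(x)\prod_{m\in M}\pi_m(x).$$

Here $\pi_m(x)$ is the probability that the noise of $m$ produces both $x_m$ from the factual parents and $x_{m'}$ from the counterfactual parents. A parent of $m$ outside $M\cup\{D\}$ does not descend from $D$, so it has the same value in both worlds.

Summing $\pi_m$ over $x_{m'}$ gives $p_m$. Summing it over $x_m$ gives $p_{m'}$, the mechanism of $m$ evaluated at the counterfactual parents with $D=d$. For every node $v$ of $N$, the function $p_v(x)$ depends only on $v$ and its parents in $N$, and it obeys their strengths.

**[2. A random subgraph attached to two configurations.]** Let the arrows into $v$ be $e_1,\dots,e_k$ in order. For $0\le j\le k$, let $q_{v,j}(x)$ be the minimum of $p_v(x)$ over the values of the last $k-j$ parents, and put $q_{v,-1}=0$. These functions are nondecreasing in $j$, and $q_{v,k}=p_v$. Changing one parent at a time gives

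$$q_{v,j}(x)\ge p_v(x)\prod_{i>j}R_{e_i}^{-1}.$$

For two configurations, define

$$r_{v,j}(x,\tilde x)=q_{v,j}(x)\,q_{v,j}(\tilde x)-q_{v,j-1}(x)\,q_{v,j-1}(\tilde x)\;\ge\;0.$$

This function is symmetric in $x$ and $\tilde x$, and it involves only $v$ and its first $j$ parents.

Give the pair $(x,\tilde x)$ mass $\mu(x)\mu(\tilde x)$. Given a pair of positive mass, draw independent indices $J_v$, with $J_v=j$ having probability $r_{v,j}(x,\tilde x)/\big(p_v(x)p_v(\tilde x)\big)$. Let $H_J$ keep the first $J_v$ arrows into each $v$. Then

$$\Pr(J_v\le j\mid x,\tilde x)\ge\prod_{i>j}R_{e_i}^{-2}.$$

The right side is the probability that $\mathbf H$ keeps at most $j$ arrows into $v$. So $H_J$ is stochastically smaller than $\mathbf H$, and

$$\Pr(H_J\text{ is safe}\mid x,\tilde x)\ge\Pr(\mathbf H\text{ is safe}).\tag{1}$$

Let $W(a,y;b,y')$ be the total mass of the event that $H_J$ is safe, $(x_D,x_{Y'})=(a,y)$, and $(\tilde x_D,\tilde x_{Y'})=(b,y')$.

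**[3. Summing out the non-ancestors.]** Call the set $T=\mathrm{An}(H_J)$, together with $(J_v)_{v\in T}$, the *trace* of $J$. The trace determines whether $H_J$ is safe. Fix a safe trace $(T,j)$. Ancestors are found by following incoming arrows, so this trace occurs exactly when $J_v=j_v$ for all $v\in T$. Its joint mass with $(x,\tilde x)$ is therefore

$$\mu(x)\mu(\tilde x)\prod_{v\in T}\frac{r_{v,j_v}(x,\tilde x)}{p_v(x)p_v(\tilde x)}.$$

We read $0/0$ as $0$. Note that $r_{v,j}$ vanishes whenever its denominator does.

Visit the nodes of $G$ in reverse topological order. At each, sum over the coordinates of those of its copies that lie outside $T$, in both configurations. By (a), at most one copy lies in $T$, so there are two cases.

- If no copy lies in $T$, the node's factors sum to 1.
- If one copy $v$ lies in $T$, its factors in $\mu(x)\mu(\tilde x)$ reduce to $p_v(x)p_v(\tilde x)$. This cancels the denominator and leaves $r_{v,j_v}$.

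No other factor involves the coordinates being summed. Factors of unvisited nodes involve only earlier nodes. Each factor $r_{v,j_v}$ left by a visited node involves only $T$, because the first $j_v$ parents of $v$ belong to $T$.

The joint mass of the trace and $(x_T,\tilde x_T)$ is thus

$$\prod_{v\in T}r_{v,j_v}(x,\tilde x).\tag{2}$$

**[4. The exchange.]** Let $A$ be the component of $D$ in the graph that the trace defines on $T$. By (b), $Y'\notin A$. Each factor of (2) involves only nodes of $A$ or only nodes outside $A$. By symmetry, exchanging $x_A$ with $\tilde x_A$ preserves (2). It also preserves the values on $C$, where the two configurations agree.

The exchange is a bijection that swaps the two values of $D$ and leaves those of $Y'$ in place. Summing over safe traces gives $W(a,y;b,y')=W(b,y;a,y')$. The left side is at least $\Pr(\mathbf H\text{ is safe})\,w(a,y)w(b,y')$ by (1). The right side is at most $w(b,y)w(a,y')$. □

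**Lemma A.3.** *We have $\bar\Gamma\le\kappa$ and $1-1/\bar\Gamma\le L\lambda$.*

*Proof.* Given a cut $F$, list its arrows last at every node. With probability $\prod_{e\in F}R_e^{-2}$ none of them fires, and then $\mathbf H\subseteq N-F$ is safe. This proves the first claim.

For the second, list the arrows at each node from strongest to weakest. For $j\ge1$, exactly $j$ arrows are kept with probability at most

$$1-R_{e_j}^{-2}=\frac{4t_{e_j}}{(1+t_{e_j})^2}\le4t_{e_j},$$

and $e_j$ is the weakest of those kept. An unsafe outcome $H$ in which $h$ nodes receive arrows therefore has probability at most $4^h\lambda(H)\le4^h\lambda$. The sum of $4^h$ over all outcomes is at most $L$. □

#### A.2.2 Lower bounds

**Lemma A.4.** *We have $\Gamma^*\ge24^{-2n}\kappa$.*

*Proof.* **[1. Colors.]** Each node receives a color $+$ or $-$, or is blank, written $\bot$. Nodes of $M$ may also receive the color $*$. A node of $C$ reports only the value 1 if it is colored and 0 if it is blank. We take $d=+$ and $z=(1,\dots,1)$. Arrows out of $Z$ are ignored.

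A parent *supports* $+$ if its color is $+$, and supports $-$ if its color is $-$. It supports $*$ in three cases:

- it lies in $M$ and has color $*$;
- it is $D$ and has color $+$;
- it is any other node and has color $-$.

Let $s_v(y)$ be the product of $R_{uv}^{-1}$ over the parents $u\notin Z$ that do not support $y$. Node $v$ rolls a fair die to propose a color $y$. It accepts the proposal if its own uniform variable on $(0,1)$ is at most $s_v(y)$. Otherwise it is blank.

Each $m\in M$ also carries a marker bit. Choose one parent of $m$ in $M\cup\{D\}$, and call that parent's marker the *input* of $m$. The marker of $m$ is its input plus a fresh fair bit, modulo 2. The marker of $D$ is 0 if $D=+$ and 1 otherwise. The proposals are as follows.

| Die | 1 | 2 | 3 | 4 | 5, 6 |
|---|---|---|---|---|---|
| $v\notin M$ | $+$ | $\bot$ | $-$ | $\bot$ | $\bot$ |
| $v\in M$, input 0 | $+$ | $\bot$ | $-$ | $*$ | $\bot$ |
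| $v\in M$, input 1 | $\bot$ | $+$ | $*$ | $-$ | $\bot$ |

**[2. The strengths are obeyed.]** Given the parents, each available color $y$ has probability $s_v(y)/6$, and the marker is an independent fair bit. Changing a parent of strength $R$ changes each $s_v(y)\le1$ by a factor of at most $R$, and hence by an amount of at most $1-1/R$. The probability of a blank is at least $1/2$ and changes by at most $(1-1/R)/2$. So it too changes by a factor of at most $R$.

**[3. Two likely cells.]** If $D=+$, twins coincide. If $D=-$, induction shows that the inputs of every pair of twins differ. In that case $m'$ can have color $+$ only when $m$ is blank, and the pair $(m,m')$ proposes $(-,*)$ with probability $1/6$.

Let $\hat y=*$ if $Y\in M$, and $\hat y=-$ otherwise. We evaluate $w$ on the color of $Y'$. Consider the coloring with every node $+$, and the coloring with every factual node $-$ and every added twin $*$. In both, every parent gives its support. Hence

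$$w(+,+)\ge6^{-n},\qquad w(-,\hat y)\ge6^{-n}.$$

**[4. Two unlikely cells.]** Take a coloring in which no node of $C$ is blank.

- If $D=+$ and $Y'=\hat y$, let $A$ be the factual nodes of color $+$. Let $B$ be the factual nodes of color $-$ together with the added twins of color $*$.
- If $D=-$ and $Y'=+$, let $A$ be the factual nodes of color $-$. Let $B$ be all nodes of color $+$.

By step 3, $A\cup B$ contains no pair of twins in either case, so $(A,B)$ is a split. Every arrow of $F(A,B)$ comes from a parent that does not support its child's color.

Condition on all dice and fresh bits. Once the color of $D$ is specified, these determine every proposal. At most $2^{|N|}\le4^n$ colorings are then possible. Each requires acceptance at all nodes of its $A\cup B$, and these nodes use distinct uniform variables. By Lemma A.1, each has probability at most

$$\prod_{e\in F(A,B)}R_e^{-1}\le\kappa^{-1/2}.$$

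Both $w(+,\hat y)$ and $w(-,+)$ are therefore at most $4^n\kappa^{-1/2}$. With step 3, this gives $\Gamma\ge24^{-2n}\kappa$. □

**Lemma A.5.** *Every unsafe $H$ has a subgraph $H_0$ with the following properties.*

1. *$H_0$ is an open path with tails, or it is the union of directed paths from $m$ to $C$ and from $m'$ to $Y'$ for some $m\in M$.*
2. *No node that receives an arrow of $H_0$ has a twin in $\mathrm{An}(H)$.*
3. *Some binary model obeying the strengths has $w(a,y)\propto1+\lambda(H_0)\,ay$ for $a,y\in\{\pm1\}$. In this model, every arrow of $G$ with no copy in $H_0$ has strength 1.*

*Proof.* All variables take values $\pm1$. We take $d=1$ and condition every node of $C$ on the value 1. Nodes not mentioned below are independent fair signs.

**[Case 1: (a) fails.]** Let $m$ be the topologically last node of $M$ with both copies in $\mathrm{An}(H)$. The factual node $m$ is an ancestor of neither $D$ nor $Y'$, so $H$ has a directed path from $m$ to some $c\in C$. It also has one from $m'$ to $Y'$. Let $H_0$ be their union. The choice of $m$ gives property 2, and it shows that the two paths, read in $G$, share only $m$.

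Along some directed path of $G$ from $D$ to $m$, let each node be its predecessor times a fresh fair sign. These arrows have strength 1. The value $X_m$ is independent of $D$, and $X_{m'}=DX_m$.

Along each arrow $e$ of $H_0$, let the child be its parent times an independent sign of mean $t_e$. Then $X_c=X_m\epsilon_1$ and $Y_d=DX_m\epsilon_2$, for independent signs whose means multiply to $\lambda(H_0)$. This gives property 3.

**[Case 2: (a) holds and (b) fails.]** Some path of $H$ joins $D$ to $Y'$, and each of its colliders has a directed path to $C\cup\{D,Y'\}$. Call these directed paths tails for now. Choose the path and tails to minimize their total length.

Suppose a tail from a collider $c$ meets the main path again, first at $u$. Replace the segment of the main path between $c$ and $u$ by that part of the tail. If $u$ is then a collider, give it the rest of the tail. This shortens the total, a contradiction. In particular, every tail ends in $C$.

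Suppose next that the tails from $c_1$ and $c_2$ meet. Let $u$ be the first node of the former that lies on the latter. Replacing the segment between $c_1$ and $c_2$ by $c_1\to\cdots\to u\leftarrow\cdots\leftarrow c_2$ again shortens the total. So we have an open path with tails, which we take as $H_0$. It lies inside $\mathrm{An}(H)$, so (a) gives property 2.

Let each node $v$ that receives arrows of $H_0$ be the product of its $H_0$-parents and an independent sign. The mean of that sign is the least $t_e$ among those arrows. At most one copy of each node of $G$ occurs in $H_0$, so this defines a model on $G$. It obeys the strengths because $(1+t_e)/(1-t_e)=R_e$.

Summing out a collider and its tail leaves a factor proportional to $1+\tau x_ux_w$ on its two parents, where $\tau$ is the product of the means at the collider and along its tail. Every other arrow of the main path contributes a factor of the same form. Summing along the resulting chain multiplies the coefficients, which gives property 3. □

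#### A.2.3 Exact cases and computation

**Lemma A.6.** *The two cases of equality in the Sharpness Results hold.*

*Proof.* **[Cuts.]** By minimality, every arrow of $F$ points into $\mathrm{An}(N-F)$, since otherwise restoring it would preserve safety. By (a), distinct arrows of $F$ are then copies of distinct arrows of $G$.

For each $e\in F$, apply Lemma A.5 to the unsafe graph $(N-F)+e$. By property 2, $H_0$ contains no twin copy of an arrow of $F$. All its arrows other than $e$ are thus unrestricted, and $\lambda(H_0)\ge t_e$. We obtain a model with odds ratio at least $R_e^2$ in which the other arrows of $F$ have strength 1.

Run these models independently. Make each variable the vector of its versions, and select a unit when all versions do. Strengths multiply, so they are obeyed. Odds ratios also multiply, so $\Gamma^*\ge\prod_{e\in F}R_e^2$. Lemmas A.2 and A.3 give the reverse inequality.

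**[Paths.]** We use the contraction theorem of Birkhoff (1957). For a positive matrix with largest cross-ratio $\gamma$, call $(\sqrt\gamma-1)/(\sqrt\gamma+1)$ its coefficient. The theorem implies that the coefficient of a product of positive matrices is at most the product of their coefficients. Mixing each mechanism with a little uniform noise preserves the strengths, so by continuity we may assume positivity.

Let $p,p'$ be two laws of a node under a change in a parent of weight $t$. We can write $p,p'=\nu(1\pm th)$, where $\nu$ is a law, $|h|\le1$ and $\mathbb E_\nu h=0$. Let $f\propto1+\tau g$ with $|g|\le1$ and $0\le\tau\le1$.

Then $\mathbb E_\nu[gh]\le1$, and also $\mathbb E_\nu[gh]=\mathbb E_\nu[(1+g)h]\le1+\mathbb E_\nu g$. A convex combination of these gives $\mathbb E_\nu[gh]\le1+\tau\mathbb E_\nu g$. Consequently

$$\frac{\mathbb E_pf}{\mathbb E_{p'}f}\le\frac{1+t\tau}{1-t\tau}.$$

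Apply this repeatedly up each tail, starting from the likelihood of the conditioned value. A collider $c$ whose tail has weight $\tau$ then leaves a matrix on its parents $u,w$ with coefficient at most $\min(t_{uc},t_{wc})\,\tau$. Any other arrow $e$ of the main path gives a matrix with coefficient at most $t_e$.

By (a), the nodes outside $\mathrm{An}(N)$ sum out. So $w$ is a product of these matrices and positive diagonal matrices, and the latter do not affect cross-ratios. The coefficient of $w$ is therefore at most $\lambda$. Lemma A.5 shows that this value is attained. □

**Lemma A.7.** *The rules of Section 4.4 compute $\lambda$ and, when $N$ satisfies (a), $\kappa$.*

*Proof.* Since $\lambda(H_0)\ge\lambda(H)$, property 1 of Lemma A.5 shows that the rule for paths returns at least $\lambda$.

Conversely, expand each bridge of an allowed walk into its two arrows and a best tail. Every node of the walk is an ancestor of $D$, of $Y'$, or of an end of a bridge, counting each node as its own ancestor. The resulting subgraph therefore violates (b). Each factor in its weight occurs among the factors of the walk, so its weight is at least that of the walk. Likewise, the two paths in the second part of the rule form a subgraph of the stated weight that violates (a). So the rule returns at most $\lambda$.

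For cuts, let $\Sigma$ be a set of network nodes containing $D^\uparrow$ but not $Y'^{\downarrow}$. Put $A=\{v:v^\uparrow\in\Sigma\}$ and $B=\{v:v^\downarrow\notin\Sigma\}$. None of the added infinite arcs leaves $\Sigma$ exactly when $A$ and $B$ are disjoint and cover $C$. The capacity leaving $\Sigma$ is then $\sum_{e\in F(A,B)}2\log R_e$.

Condition (a) holds in every subgraph of $N$, so the proof of Lemma A.1 applies without the restriction on twins. The max-flow min-cut theorem finishes the argument. □

### A.3 Theorems

**Theorem A.1.** *The Bias Bound Results hold.*

*Proof.* Lemma A.2 gives the bound on the odds ratio.

Put $\rho=(\sqrt{\bar\Gamma}-1)/(\sqrt{\bar\Gamma}+1)$. Two probabilities whose odds ratio lies between $1/\bar\Gamma$ and $\bar\Gamma$ differ by at most $\rho$. In each stratum of the sample, the laws of $Y_d$ in the two arms are therefore within $\rho$ in total variation. By consistency,

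$$\big|\mathbb E[Y\mid D=d,z,S=1]-\mathbb E[Y_d\mid z,S=1]\big|\le\rho\,P(D\ne d\mid z,S=1).$$

Add these inequalities for $d=0,1$ and average over $z$. □

**Theorem A.2.** *The Sharpness Results hold.*

*Proof.* Lemmas A.2, A.3, A.4 and A.6 give the statements on cuts. Lemmas A.5 and A.6 give those on paths. The path bound implies $1-1/\Gamma^*\ge4\lambda/(1+\lambda)^2\ge\lambda$. Hence

$$\Gamma^*-1=\Gamma^*\Big(1-\frac1{\Gamma^*}\Big)\ge24^{-2n}\kappa\lambda,\qquad\bar\Gamma-1=\bar\Gamma\Big(1-\frac1{\bar\Gamma}\Big)\le L\kappa\lambda.$$

If $\kappa=\infty$, the unrestricted arrows form an unsafe subgraph, so $\lambda=1$ and every term is infinite. □

**Theorem A.3.** *Fix the state spaces, and suppose Definition 1 holds for both values of $S$. Let $\Phi_+$ and $\Phi_-$ be polynomials with nonnegative coefficients in the entries of the mechanisms, of degree at most $k\ge1$ in each mechanism. Call a subgraph $H$ of $G$ valid if $\Phi_+=\Phi_-$ for all models on $H$. Thin $G$ as in Definition 4, with firing probabilities $1-R_e^{-2k}$. Then every model obeying the strengths satisfies*

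$$\Pr(\mathbf H\text{ is valid})\;\Phi_\pm\le\Phi_\mp .$$

*Proof.* Fix a reference configuration $x^0$. Multiplying monomials by powers of $\sum_yp_v(y\mid x^0)=1$, we may take both polynomials to be homogeneous of degree $k$ in every mechanism. They are then multilinear functions of the tensors $p_v^{\otimes k}$, with nonnegative coefficients.

Let $q_{v,j}$ be the mechanism $p_v$ with its parents after the $j$th frozen at $x^0$, multiplied by $\prod_{i>j}R_{e_i}^{-1}$. Put $q_{v,-1}=0$. The functions $q_{v,j}$ increase in $j$ to $p_v$, and $q_{v,j}\ge p_v\prod_{i>j}R_{e_i}^{-2}$.

Expand each $p_v^{\otimes k}$ as the sum over $j$ of the nonnegative tensors $q_{v,j}^{\otimes k}-q_{v,j-1}^{\otimes k}$. This writes $\Phi_\pm=\sum_J\Phi_\pm^J$ with nonnegative terms, indexed by the subgraphs $H_J$ that keep the first $J_v$ arrows into each $v$.

Each $q_{v,j}$ is a constant multiple of a mechanism that uses only the first $j$ parents. So $\Phi_+^J-\Phi_-^J$ is a linear combination of values of $\Phi_+-\Phi_-$ at models on $H_J$. It vanishes when $H_J$ is valid.

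Within any nonzero monomial, the shares of the terms define independent indices $J_v$ with $\Pr(J_v\le j)\ge\prod_{i>j}R_{e_i}^{-2k}$. Deleting arrows preserves validity. As in (1), the valid terms therefore carry at least a share $\Pr(\mathbf H\text{ is valid})$ of the monomial. Thus

$$\Pr(\mathbf H\text{ is valid})\,\Phi_\pm\le\sum_{J\text{ valid}}\Phi_\pm^J=\sum_{J\text{ valid}}\Phi_\mp^J\le\Phi_\mp.\qquad\square$$
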